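# Simulating Algebraic Closure With the Supports of Epistemic Embeddings Requires Near-Quadratic Width or Stretched-Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic Graph Neural Networks (EpiGNNs) simulate a directional approximation of the algebraic closure algorithm. The full algorithm is expected to need quadratically many vectors, but this has not been proved. We establish it, up to an arbitrarily small loss in the exponent, for networks that compose embeddings using non-negative bilinear maps, intersect the resulting supports with those of the previous state, and signal answers through zero coordinates. Wiring, dimensions and weights are otherwise arbitrary. For every $\varepsilon>0$ there is a $\delta>0$ such that, unless its size exceeds $2^{N^\delta}$, such a network needs $QN^{1-\varepsilon}$ coordinates in the worst case to answer $Q\le N$ queries about $N$ facts in RCC-8 or the Interval Algebra. Running one EpiGNN per query is thus essentially optimal in this class. A single query already needs $N^{2-\varepsilon}$ coordinates if RCC-8 facts may be disjunctive, or under a fixed set of three Horn rules. Finally, we show that the lower bound fails for networks that can reset their embeddings, read magnitudes, or have unrestricted size.

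## 1 Introduction

Neural models for relational reasoning face a tension between completeness and scalability. In calculi such as RCC-8 (Randell et al., 1992) and the Interval Algebra (IA; Allen, 1983), the algebraic closure algorithm decides what follows from a set of disjunction-free facts. However, it stores a set of possible relations for every pair of entities, even when the fact graph is sparse.

The EpiGNN of Khalid & Schockaert (2025) only tracks how each entity relates to a designated head. Its embeddings act as epistemic states, where a zero coordinate means that a relation has been ruled out. Their expressivity result (Proposition 2, formalised as Proposition 4) shows that these zero patterns can simulate *directional* algebraic closure. They motivate this restriction by stating that the full algorithm would need quadratically many vectors.

This is clear for a literal simulation, but a network need not be literal. It could invent primitive relations, use virtual nodes, or share intermediate conclusions between queries. Counting does not exclude this, since an instance with $N$ candidate facts and $N$ queries has only $O(N)$ input and output bits. We therefore ask: *Can a better choice of epistemic states recover full algebraic closure with substantially less than quadratic memory?*

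We show that it cannot, under the same reading of zero coordinates and up to a stretched-exponential bound on network size. Our contributions are as follows:

- We prove that such networks need $QN^{1-\varepsilon}$ coordinates for $Q$ queries about $N$ facts in RCC-8 or IA, whereas $Q$ independent EpiGNNs use $O(QN)$.
- We prove a bound of $N^{2-\varepsilon}$ for three problems with a single yes/no answer. In each case $O(N^2)$ coordinates suffice.
- We give a method for bounding the *memory* of a monotone computation that never retracts a conclusion, even when its number of operations is vastly larger.

## 2 Reasoning with epistemic states

### 2.1 Reasoning problems

A *template* fixes a set of entities, a set of permanent facts, a set of optional facts, and a list of yes/no queries. An *input* $\mathcal F$ contains the permanent facts and any subset of the optional ones. Unless stated otherwise, a query is an atom $r(e,f)$, and we must decide whether $\mathcal K\cup\mathcal F\models r(e,f)$, where $\mathcal K$ is the rule set. An *$N$-template* has at most $N$ entities and at most $N$ facts. Networks may be tailored to the template, which only strengthens a lower bound.

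We write $\mathcal R$ for the base relations and $\diamond$ for the composition of sets of relations. Algebraic closure initialises $X_{ef}$ from the facts, using $\mathcal R$ where no fact is given. It then applies $X_{ef}\leftarrow X_{ef}\cap(X_{eg}\diamond X_{gf})$ until convergence.

### 2.2 Epistemic networks

An *epistemic network* maintains finitely many non-negative vectors with fixed initial values. Each layer has its own set of messages. A message has two sources $\mathbf u,\mathbf v$, a target $\mathbf w$, and the value

$$\phi(\mathbf u,\mathbf v)=\sum_{i,j}u_iv_j\,\mathbf a_{ij},$$

where the non-negative weight vectors $\mathbf a_{ij}$ are specific to that message. It also has a *trigger*, which is a set of facts, and it is sent iff its trigger is contained in $\mathcal F$. Each vector is updated as

$$\mathbf w\leftarrow\psi(\{\mathbf w\}\cup\{\text{messages sent to }\mathbf w\}).\tag{1}$$

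We only require that the support of $\psi$ is the intersection of the supports of its arguments. This holds for minimum and product pooling, with or without normalisation (leaving zero vectors unchanged). Each query has a designated set of coordinates, and the answer is yes iff all of them are zero after the last layer.

The *width* is the total number of coordinates. The *size* is the number of coordinates, weights and trigger facts, summed over all layers. If all layers are identical, supports stabilise after at most as many layers as the width, so further layers need not be counted.

The forward and backward EpiGNN, with any number of facets and with answers read from supports, are epistemic networks. So is their combination, if the entities over which it pools are fixed in advance. Full algebraic closure is an epistemic network of width $O(N^2)$ and polynomial size.

## 3 The width of epistemic networks

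**Multiple queries** An obvious way to answer $Q$ queries is to run a separate EpiGNN for each of them, sending messages along facts in both directions. Known distributivity properties (Li et al., 2015; Long & Li, 2015) make this exact.

**Proposition 1.** *For RCC-8 and IA, every $N$-template with disjunction-free facts and $Q\le N$ queries has an epistemic network of width $O(QN)$ and polynomial size that is correct on all consistent inputs.*

Our main result is that, in the worst case, almost nothing can be shared between these runs.

**Proposition 2.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for both RCC-8 and IA, all sufficiently large $N$, and all $1\le Q\le N$. There is an $N$-template with at most $Q$ queries, whose inputs are all consistent and disjunction-free, for which every correct epistemic network of size at most $2^{N^\delta}$ has width greater than $QN^{1-\varepsilon}$.*

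*Moreover, under an explicit input distribution, every epistemic network of size at most $2^{N^\delta}$ and width at most $QN^{1-\varepsilon}$ answers all queries correctly with probability at most $1/2+o(1)$.*

The facts and queries use a single relation: $\mathsf{ntpp}$ for RCC-8 and $<$ for IA.

**Single queries** By Proposition 1, one query about consistent disjunction-free facts needs only linear width. Small departures from this setting make the requirement nearly quadratic.

**Proposition 3.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $N$, each of the following problems has an $N$-template for which every correct epistemic network of size at most $2^{N^\delta}$ has width greater than $N^{2-\varepsilon}$.*

1. *Deciding whether a set of disjunction-free RCC-8 facts is consistent.*
2. *Deciding whether a consistent set of RCC-8 facts entails $\mathsf{ntpp}(h,t)$, where facts may also use the disjunctions $\{\mathsf{tpp},\mathsf{ntpp},\mathsf{eq}\}$ and $\{\mathsf{po},\mathsf{eq}\}$.*
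3. *Deciding whether $d(h,t)$ is entailed under the simple path rules*
$$d(X,Z)\leftarrow d(X,Y)\wedge d(Y,Z),$$
$$d(X,W)\leftarrow \mathit{open}_b(X,Y)\wedge d(Y,Z)\wedge \mathit{close}_b(Z,W)\qquad(b=0,1).$$

*Each of these templates has a correct epistemic network of width $O(N^2)$ and polynomial size. In cases 1 and 2, algebraic closure is such a network.*

Within the size bound, a network with embeddings of bounded dimension therefore needs $\Omega(N^{2-\varepsilon})$ vectors. A network that only has entity embeddings needs $N^{1-\varepsilon}$ dimensions per entity, however these are divided into facets.

**Proof idea** The hard instances ask whether $e_\alpha$ reaches $f_\alpha$ in a layered graph, for many indices $\alpha$. Intuitively, a useful intermediate conclusion must identify both $\alpha$ and the entity reached so far. Because $\mathbf w$ occurs on the right of (1), a zero coordinate stays zero. The statements that it expresses in successive layers are therefore nested. We show that, for a random path, an entire nested family can identify only a small part of that path. This part is too small to cover two distant locations, unless there are nearly $QN$ coordinates. A second argument shows that large messages cannot bridge the distance in one step. The proofs are in Appendices A–C.

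## 4 Ablations

We now show that three assumptions of Proposition 2 are needed. On its templates, each query is a reachability question in a layered graph.

**Resetting embeddings** If vectors can be reinitialised, the queries can be processed one after another in width $O(N)$. More generally, $\rho\le Q$ batches need width $O(QN/\rho)$. This is essentially optimal: a network that initialises each vector at most $\rho$ times, at fixed layers, becomes an epistemic network if we use $\rho$ copies of every vector.

**Reading magnitudes** With exact arithmetic and layer-specific messages, product pooling can implement resets. Give each entity a positive two-dimensional vector with coordinate ratio 1. For a query $(e,f)$, double the ratio at $e$ and pass the vectors along the present edges, level by level. The ratio at $f$ then exceeds 1 iff $f$ is reachable, and we copy it to an output vector. Finally, each entity sends itself its own vector with the coordinates swapped, which restores ratio 1. Width $O(N)$ and polynomial size thus suffice if answers are read from ratios.

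**Unrestricted size** Width $O(Q)$ suffices if we use one message for every relevant path, triggered by all its edges.

## 5 Related work

**Epistemic embeddings and constraint propagation** Schockaert (2024) bounds the dimension needed to accumulate a given set of properties by pooling. In our setting, the network chooses which properties to represent. Ladkin & Maddux (1994) and Berkholz (2014) bound the number of sequential steps of local consistency algorithms, whose inference rules are prescribed. Beeri et al. (1990) and Afrati & Cosmadakis (1989) show that some recursive queries need non-monadic Datalog predicates. Proposition 3 is a quantitative and non-uniform result of this kind. Balasubramanian & Majumdar (2026) prove a near-quadratic time lower bound for pushdown reachability on multitape Turing machines, which concerns a different resource.

**Monotone circuits** The closest techniques come from the approximation method (Razborov, 1985; Alon & Boppana, 1987) and from lifting theorems (Garg et al., 2018; Lovett et al., 2022; de Rezende et al., 2024). These bound the number of gates. Such a bound cannot directly give ours, since our problems have polynomial-size monotone circuits while our networks may use $2^{N^\delta}$ operations.

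We borrow several ideas. Deleting rare negative inputs, and treating nested sets together, follow Garg et al. (2018). Lemma 2 uses the robust sunflower argument of Rossman (2014). The use of both certificates and forbidden patterns is related to Jukna (1999). Our graph combines the sliding windows of Lincoln et al. (2018) with a parity contradiction (Tseitin, 1968), and our progress measure is in the spirit of Ben-Sasson & Wigderson (2001). The new step is to charge each coordinate only once for its whole history, while controlling messages at a separate and much larger scale.

## 6 Conclusions

We have shown that the memory cost of algebraic closure is essentially unavoidable for networks that accumulate knowledge in their supports, unless their size is stretched-exponential. In this class, one EpiGNN per query is nearly optimal for disjunction-free RCC-8 and IA. No redesign within the class can extend the linear-width guarantee to disjunctive facts or to arbitrary simple path rules.

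**Limitations** The bounds are asymptotic and $\delta$ is small. They concern exact zeros, and do not apply to trained models whose predictions depend on the magnitudes of positive coordinates. The hard distribution is only claimed to be hard for epistemic networks. Single queries about consistent disjunction-free RCC-8 or IA facts, as in the existing benchmarks, fall under Proposition 1.

## A Independent runs: Proof of Proposition 1

We use the following known facts about RCC-8 and IA. Composition is associative, and $Y\diamond\mathcal R=\mathcal R$ for non-empty $Y$. Among the sets generated from base relations by converse, composition and intersection, which include $\mathcal R$, composition distributes over non-empty intersections (Li et al., 2015; Long & Li, 2015). For consistent disjunction-free facts, algebraic closure returns exactly the feasible relations (see Khalid & Schockaert, 2025, Appendix C).

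For a query $r(h,t)$, use one vector per entity $e$, with support $Y_e$. Initially $Y_h=\{\mathsf{eq}\}$ and all other supports are $\mathcal R$. Each fact $s(e,f)$ triggers the refinement $Y_f\leftarrow Y_f\cap(Y_e\diamond\{s\})$ and the corresponding refinement for its inverse. These steps are sound and converge within $O(N)$ layers.

At convergence, $Y_f\subseteq Y_e\diamond X_{ef}$ holds for the initial sets $X_{ef}$. Each step of algebraic closure preserves these inclusions: we have $Y_f\subseteq Y_g\diamond X_{gf}\subseteq Y_e\diamond(X_{eg}\diamond X_{gf})$, and distributivity then gives

$$Y_f\subseteq Y_e\diamond\big(X_{ef}\cap(X_{eg}\diamond X_{gf})\big).$$

Thus $Y_t\subseteq X_{ht}$ for the final sets, and soundness gives equality. We designate the coordinates of $t$ other than $r$. ∎

## B A memory lower bound for reachability

An *accumulating program* has Boolean inputs and $D$ bits with fixed initial values. Each step has its own rules. A rule is a conjunction of *premises*, each of which is an input or a disjunction $z\vee z'$ of two bits (possibly equal) from the previous step. If the conjunction holds, the target bit of the rule becomes 1. Bits never return to 0. The program accepts if a designated bit is 1 at the end. For $L$ steps, its size is $D(L+1)$ plus the total number of rules and premises.

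### B.1 The graph

Fix integers $k\ge2$ and $0\le k'\le k$. Let $m$ be sufficiently large, and put

$$p=k+k',\qquad q=2^k,\qquad n=\lfloor m^{1/(16k)}\rfloor,\qquad P=\lceil n^{1/(8k)}\rceil .$$

Constants in $O(\cdot)$ depend only on $k$. We call the elements of $\mathbb Z_n$ *columns*, and define sets of columns

$$V_i=\{i,\dots,i+k-1\}\quad(0<i<n),\qquad V_0=V_n=\{0,\dots,k'-1\}.$$

The vertices at level $i\in\{0,\dots,n\}$ are the pairs $(i,\alpha)$ with $\alpha\in[m]^{V_i}$. There is an optional edge from $(i,\alpha)$ to $(i+1,\alpha')$ whenever $\alpha$ and $\alpha'$ agree on $V_i\cap V_{i+1}$. Since $|V_i\cup V_{i+1}|\le k+1$, there are at most $nm^{k+1}$ optional edges. Their indicators are the inputs of the program. For $\alpha\in[m]^{V_0}$, let $e_\alpha=(0,\alpha)$ and $f_\alpha=(n,\alpha)$. An edge set is *positive* if some $e_\alpha$ reaches $f_\alpha$, and *negative* otherwise.

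**Positive inputs** For $x\in[m]^{\mathbb Z_n}$, let $E_x^+$ be the path through the vertices $(i,x|_{V_i})$. It is positive.

**Negative inputs** Let $\Sigma=\mathbb F_2^k$, with bits numbered $0,\dots,k-1$. For $\beta\in\Sigma^{\mathbb Z_n}$, define

$$c_i(\beta)=\sum_{j\in V_i}\beta_j[(j-i)\bmod n]\in\mathbb F_2 .$$

Then $c_n=c_0$, and each bit of $\beta$ affects at most one of $c_0,\dots,c_{n-1}$. *Condition $0$* states that $c_1\ne c_0$. For $0<i<n$, *condition $i$* states that $c_{i+1}=c_i$.

Given $y:\mathbb Z_n\times[m]\to\Sigma$, colour $(i,\alpha)$ with the value of $c_i$ at $\beta_j=y(j,\alpha_j)$. Let $E_y^-$ contain the optional edges from level $i$ to level $i+1$ whose colours satisfy condition $i$, for all $i$. A path from level 0 to level $n$ changes colour exactly once, whereas $e_\alpha$ and $f_\alpha$ have the same colour. Hence $E_y^-$ is negative.

**Proposition 4.** *Let $x$ and $y$ be uniformly random. Suppose that an accumulating program with $D\le m^{p-1}$ bits and size $S\le2^P$ rejects $E_y^-$ with probability at least $1/m$. Then it accepts $E_x^+$ with probability $O(m^{-1/2})$.*

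The proof relies on Lemmas 1–4 below.

### B.2 Functions of few columns

For a Boolean function $F$ on $\Sigma^{\mathbb Z_n}$, let $B(F)$ be the set of all $i$ such that $F(\beta)=0$ for some $\beta$ that violates condition $i$ and no other condition. Clearly

$$B(F\wedge G)=B(F)\cup B(G),\qquad F\le G\ \Rightarrow\ B(G)\subseteq B(F).\tag{2}$$

Every condition $i$ can be violated alone, by setting $c_1=\dots=c_i=1$ and all other colours to 0. Thus $|B(0)|=n$.

**Lemma 1.** *If $F$ depends on fewer than $p$ columns, then $|B(F)|\le2k$ or $|B(F)|\ge n-2k$.*

*Proof.* Let $U$ be the set of these columns. Identify levels $0$ and $n$, so that the levels form a cycle whose edges are the conditions. Two levels at cyclic distance at least $k$ have disjoint sets $V_i$, of total size at least $p$. Hence all levels with $V_i\subseteq U$ lie in an arc $A$ of $2k-1$ levels.

Let $i\neq i'$ be conditions other than the $2k-2$ conditions inside $A$. Removing them splits the cycle into two arcs, one of which avoids $A$. For every level $l$ of that arc, we can flip $c_l$ by flipping a bit in a column of $V_l\setminus U$. This changes the truth values of exactly the conditions $i$ and $i'$, and does not change $F$. Thus $i\in B(F)$ iff $i'\in B(F)$. ∎

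### B.3 Nested families

Fix a program as in Proposition 4. Let $\mathcal G$ consist of the following functions of $y$, evaluated on the input $E_y^-$:

- the constant 0;
- each disjunction of two, possibly equal, bits at each time;
- the conjunction of each prefix of each rule.

We have $|\mathcal G|\le3S^2$.

A *term* assigns values in $\Sigma$ to some positions $(j,v)\in\mathbb Z_n\times[m]$, using at most one position per column. There are $(qm+1)^n$ terms. Put

$$\eta=\big(6m\,4^P(qm+1)^n\big)^{-1}.$$

Start with the set $Y$ of all $y$ for which $E_y^-$ is rejected. Whenever, for some $g\in\mathcal G$ and term $\tau$, the set

$$\{y\in Y: y\supseteq\tau,\ g(y)=0\}\tag{3}$$

is non-empty and has uniform probability at most $\eta$, delete it from $Y$. Each pair $(g,\tau)$ is used at most once, so we delete probability at most $1/(2m)$. At the end, $Y$ is non-empty, and each set (3) is either empty or has probability above $\eta$. We say that $\tau$ *forces* $g$ if (3) is empty.

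A *chain* is a subset $\mathcal C\subseteq\mathcal G$ that is totally ordered by pointwise comparison. Let $\mathcal T(\mathcal C)$ contain the inclusion-minimal terms forcing $g$, for all $g\in\mathcal C$. Put $\kappa=4qn\ln(1/\eta)$ and $K=qn\kappa$. Since $\ln(1/\eta)=O(n\log m)$, for large $m$ we have

$$K=O(n^3\log m)\le m^{1/(4k)}.\tag{4}$$

The next bound does not depend on the length of the chain.

**Lemma 2.** *For every chain $\mathcal C$, term $\sigma$ and $s\ge1$, at most $K^s$ members of $\mathcal T(\mathcal C)$ extend $\sigma$ by exactly $s$ positions.*

*Proof.* Group these terms according to their $s$ new columns and the value assigned in each of them. There are at most $(qn)^s$ groups. Within a group, a term is determined by its set of new positions. Suppose that some group has more than $\kappa^s$ members.

Choose an inclusion-maximal set $Z$ of new positions that is contained in more than $\kappa^{s-|Z|}$ members. Then $|Z|<s$. Keep the members containing $Z$, and let $\mathcal L$ be the family of their sets of new positions, with $Z$ removed. By maximality, each non-empty set $T$ lies in at most $\kappa^{-|T|}|\mathcal L|$ sets of $\mathcal L$.

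Say that a position *matches* if $y$ gives it the value prescribed by the group for its column. Positions match independently with probability $1/q$. Janson's inequality (Janson, 1990) bounds the probability that no set in $\mathcal L$ matches entirely by $\exp(-\mu^2/(2\Delta))$, where

$$\mu=\sum_{A\in\mathcal L}q^{-|A|},\qquad \Delta=\sum_{A,A'\in\mathcal L,\ A\cap A'\ne\emptyset}q^{-|A\cup A'|}.$$

Summing over $T=A\cap A'$ gives

$$\Delta\le\mu^2\big((1+q/\kappa)^s-1\big)\le 2qn\mu^2/\kappa .$$

The probability is therefore at most $\eta$.

Let $\sigma'$ be $\sigma$ extended to $Z$ by the prescribed values. It is a proper subterm of every kept member. Let $g$ be the largest function in $\mathcal C$ for which some kept member is a minimal forcing term. Since $\mathcal C$ is a chain, all kept members force $g$. Hence, if $y\in Y$ extends $\sigma'$ and $g(y)=0$, no set in $\mathcal L$ matches entirely. The set (3) for $(g,\sigma')$ thus has probability at most $\eta$, so it is empty. This means that $\sigma'$ forces $g$, contradicting minimality. ∎

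A term is *aligned* with $x$ if all its positions have the form $(j,x_j)$. Let $U_x(\mathcal C)$ be the set of columns used by the aligned members of $\mathcal T(\mathcal C)$.

**Lemma 3.** *For every chain $\mathcal C$ and uniformly random $x$:*

1. *The probability that $\mathcal T(\mathcal C)$ has an aligned member with at least $P$ positions is at most $2(K/m)^P$.*
2. *For $1\le r\le4k$, we have $\Pr[|U_x(\mathcal C)|\ge r]=O((K/m)^r)$.*

*Proof.* A term with $s$ positions is aligned with probability $m^{-s}$. Part 1 follows from Lemma 2 with $\sigma=\emptyset$, by summing over $s\ge P$.

If $|U_x(\mathcal C)|\ge r$, there are aligned members $\tau_1,\dots,\tau_b$ such that $\tau_i$ adds $s_i\ge1$ new columns and

$$s_1+\dots+s_{b-1}<r\le s:=s_1+\dots+s_b .$$

Here $b\le r$, and for each $s$ there are at most $2^r$ choices of $(s_1,\dots,s_b)$. Given the earlier terms, the restriction of $\tau_i$ to their positions can be chosen in at most $(q+1)^r$ ways. By Lemma 2, the rest of $\tau_i$ can be chosen in at most $K^{s_i}$ ways. Each such sequence is aligned with probability at most $m^{-s}$. The total probability is thus at most $2^r(q+1)^{r^2}\sum_{s\ge r}(K/m)^s$. ∎

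### B.4 Long conjunctions

A Boolean function $G$ on $\Sigma^{\mathbb Z_n}$ has *short certificates* if, whenever $G(\beta)=1$, there is a set of at most $P$ columns such that $G$ is 1 on every assignment that agrees with $\beta$ on these columns. Let

$$W=\sum_{s=0}^{4k}s!\,(qP)^s=O(\sqrt n).$$

**Lemma 4.** *Suppose that each of $F_1,\dots,F_b$ depends on at most $4k$ columns, and that each $G_i=F_1\wedge\dots\wedge F_i$ has short certificates. Then $G_b$ is the conjunction of at most $W$ of the functions $F_i$.*

*Proof.* Put $G_0=1$. It suffices to show that $G_i\ne G_{i-1}$ for at most $W$ indices $i$, since the other conjuncts can be omitted.

A partial assignment is *forbidden* for $G$ if $G$ is 0 on all its extensions. If $G_i\ne G_{i-1}$, choose $\beta$ with $G_{i-1}(\beta)=1$ and $F_i(\beta)=0$. Its restriction to the columns of $F_i$ contains a minimal forbidden assignment $\rho_i$ for $G_i$. This assignment is not forbidden for $G_{i-1}$, so the $\rho_i$ are distinct. We view them as sets of at most $4k$ column–value pairs.

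The sunflower lemma (Erdős & Rado, 1960) states that any family of more than $s!(R-1)^s$ sets of size $s$ contains $R$ sets whose pairwise intersections all equal the same core. If there are more than $W$ assignments $\rho_i$, we thus obtain $qP+1$ of them, of equal size, with a core $\rho$ and disjoint non-empty petals $\rho_i\setminus\rho$.

Let $i$ be the largest of their indices. All of them are forbidden for $G_i$, but $\rho$ is not, by minimality of $\rho_i$. Choose $\beta\supseteq\rho$ with $G_i(\beta)=1$, together with a certificate of at most $P$ columns. Each column occurs in at most $q$ petals, so some petal avoids the certificate. Overwriting $\beta$ with that petal preserves $G_i(\beta)=1$, yet yields an extension of a forbidden assignment. This is a contradiction. ∎

### B.5 Proof of Proposition 4

Since bits never return to 0, the history of a bit is a chain, and so is the history of a disjunction of two bits. The prefixes of a rule also form a chain. Call $x$ *good* if:

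- (a) $|U_x(\mathcal C)|<p$ for the history $\mathcal C$ of each bit;
- (b) $|U_x(\mathcal C)|<2p$ for the history $\mathcal C$ of each disjunction of two bits;
- (c) for the prefix chain $\mathcal C$ of each rule, all aligned members of $\mathcal T(\mathcal C)$ have fewer than $P$ positions;
- (d) $U_x(\{0\})=\emptyset$.

By Lemma 3 and (4), the probability that $x$ is not good is

$$O\big(D(K/m)^p+D^2(K/m)^{2p}+2^P(K/m)^P+K/m\big)=O(m^{-1/2}).$$

We show that $E_x^+$ is rejected for every good $x$.

Fix a good $x$. For $\beta\in\Sigma^{\mathbb Z_n}$, let $Y_\beta$ be the set of all $y\in Y$ with $y(j,x_j)=\beta_j$ for every $j$. For any Boolean function $g$ of $y$, put $\hat g(\beta)=1$ iff $g$ is 1 throughout $Y_\beta$. This operation preserves pointwise order and commutes with conjunction. For $g\in\mathcal G$, we have $\hat g(\beta)=1$ iff $\beta$ agrees with some aligned minimal term forcing $g$.

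The empty term does not force 0, since $Y\ne\emptyset$. By (d), every $Y_\beta$ is therefore non-empty. By (a) and (b), $\hat g$ depends on fewer than $p$ columns if $g$ is a bit at some time, and on fewer than $2p\le4k$ columns if $g$ is a disjunction of two bits. By (c), $\hat g$ has short certificates if $g$ is a prefix of a rule.

Write $z^{(l)}$ for the value of bit $z$ after step $l$, as a function of $y$. We prove by induction on $l$ that

$$z\text{ is 1 after step }l\text{ on input }E_x^+\quad\Longrightarrow\quad |B(\hat z^{(l)})|\le2k.\tag{5}$$

For $l=0$, such a bit is constantly 1 and the set is empty. If $z$ was already 1 after step $l-1$, then (5) follows from (2). Otherwise, some rule with target $z$ fires on $E_x^+$ in step $l$. Consider any premise $g$ of this rule.

- If $g$ is an input, it is the edge of $E_x^+$ from some level $i$ to level $i+1$. Since every $Y_\beta$ is non-empty, $\hat g$ is the indicator of condition $i$. It depends on at most $k+1$ columns, and $B(\hat g)=\{i\}$.
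- If $g$ is a disjunction of two bits, one of them is 1 on $E_x^+$ after step $l-1$. By induction and (2), $|B(\hat g)|\le2k$.

Lemma 4 applies to the transformed premises, so their conjunction equals the conjunction of at most $W$ of them. This conjunction implies $\hat z^{(l)}$. By (2), for large $m$,

$$|B(\hat z^{(l)})|\le2kW<n-2k.$$

Since $\hat z^{(l)}$ depends on fewer than $p$ columns, Lemma 1 improves this bound to $2k$. This proves (5).

The final value of the output bit is 0 throughout $Y$. Its transform is thus the constant 0, for which $|B(0)|=n>2k$. By (5), the program rejects $E_x^+$. ∎

## C Width lower bounds: Proofs of Propositions 2 and 3

**From networks to programs** For a coordinate $u_i$, let $z(u_i)$ be the bit stating that $u_i=0$. By non-negativity, coordinate $c$ of a message is zero iff

$$\bigwedge_{(i,j):\,(\mathbf a_{ij})_c>0}\big(z(u_i)\vee z(v_j)\big).$$

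Adding the optional facts of the trigger as premises gives a rule. By (1), these rules form an accumulating program that tracks the supports exactly. One further bit and one further step, with one rule per query, test whether some query is answered yes. A network of width $D$ thus gives a program with $D+1$ bits, whose size is polynomial in $N$ and the size of the network.

**Parameters** We may assume $\varepsilon<1$. Set

$$k=\lceil8/\varepsilon\rceil,\qquad \delta=\frac1{500k^3},\qquad m=\lfloor N^{1/(k+2)}\rfloor,\qquad k'=\min(k,\lfloor\log_mQ\rfloor).$$

For large $N$ we have $N\le m^{k+3}$. Hence $m^k\ge N/m^3$ and $m^{k'}\ge Q/m^3$, which gives

$$m^{p-1}\ge QN^{1-7/(k+2)}\ge QN^{1-\varepsilon}+1.$$

Moreover, $P=\Theta(m^{1/(128k^2)})$, so $N^\delta=o(P)$. A network of width at most $QN^{1-\varepsilon}$ and size at most $2^{N^\delta}$ therefore gives a program within the bounds of Proposition 4. On the equal mixture of $E_x^+$ and $E_y^-$, this program decides positivity correctly with probability at most $1/2+O(m^{-1/2})$.

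It remains to express positivity in each setting. All templates below have $O(nm^{k+1})$ entities and facts, which is at most $N$ for large $N$.

**Lemma 5.** *Every finite strict partial order $\prec$ can be realised by regions such that $\mathsf{ntpp}(u,v)$ holds when $u\prec v$, and $\mathsf{po}(u,v)$ holds when $u$ and $v$ are distinct and incomparable.*

*Proof.* Number the elements $1,\dots,M$ along a linear extension. Assign to $v$ the union of the closed discs of radius $v/(3M)$ centred at $(0,0)$ and at the points $(u,0)$ with $u\preceq v$. If $u\prec v$, the region of $u$ lies in the interior of that of $v$. Incomparable regions overlap around the origin, and each contains a centre that the other misses. ∎

*Proof of Proposition 2.* For RCC-8, each optional edge $(u,v)$ becomes an optional fact $\mathsf{ntpp}(u,v)$. The $m^{k'}\le Q$ queries are $\mathsf{ntpp}(e_\alpha,f_\alpha)$. If $e_\alpha$ reaches $f_\alpha$, the query is entailed by transitivity. Lemma 5, applied to the reachability order, shows that every input is consistent and that the query is not entailed otherwise.

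For IA, use $<$ instead. Every linear extension of the reachability order gives a model consisting of disjoint intervals. If $e_\alpha$ does not reach $f_\alpha$, some linear extension puts $f_\alpha$ before $e_\alpha$.

In both calculi, some query is entailed iff the edge set is positive. Both claims follow. ∎

*Proof of Proposition 3.* Choose the parameters with $Q=N$, so that $k'=k$.

*Case 1.* Label the optional edges with $\mathsf{ntpp}$ and add the permanent facts $\mathsf{po}(e_\alpha,f_\alpha)$. On a positive edge set, algebraic closure derives a contradiction, which then empties all its sets. On a negative edge set, Lemma 5 gives a model.

*Case 2.* Label the optional edges with the transitive relation $\{\mathsf{tpp},\mathsf{ntpp},\mathsf{eq}\}$. Add entities $h,t$ and, for each $\alpha$, the permanent facts

$$\{\mathsf{po},\mathsf{eq}\}(e_\alpha,f_\alpha),\qquad\mathsf{ntpp}(h,f_\alpha),\qquad\mathsf{ntpp}(e_\alpha,t).$$

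Every input is consistent: take three concentric discs, and assign the smallest to $h$, the largest to $t$, and the middle one to all other entities.

If $e_\alpha$ reaches $f_\alpha$, algebraic closure derives $\mathsf{eq}(e_\alpha,f_\alpha)$ and hence $\mathsf{ntpp}(h,t)$. If the edge set is negative, apply Lemma 5 to the reachability order after adding the edges $(h,f_\alpha)$ and $(e_\alpha,t)$. Each pair $e_\alpha,f_\alpha$ remains incomparable. So are $h$ and $t$, because the $f_\alpha$ are sinks. We obtain a model with $\mathsf{po}(h,t)$.

*Case 3.* Label the optional edges with $d$, and give the indices $\alpha$ distinct binary codes of a common length $O(\log m)$. For each $\alpha$, add a permanent path from $h$ to $e_\alpha$ that spells its code using $\mathit{open}_0,\mathit{open}_1$. Add another from $f_\alpha$ to $t$ that spells the reversed code using $\mathit{close}_0,\mathit{close}_1$.

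Under simple path rules, an atom is entailed iff its relation can be derived from a single relational path (Khalid & Schockaert, 2025, Proposition 1). A path from $h$ to $t$ through $e_\alpha$ and $f_{\alpha'}$ reduces to $d$ iff $\alpha=\alpha'$. Thus $d(h,t)$ is entailed iff the edge set is positive.

*Upper bounds.* In cases 1 and 2, algebraic closure is sound and answers yes on all positive edge sets, so it is correct. In case 3, split the rules into rules with two body atoms, using fresh relations. Give each of the $O(N^2)$ ground atoms a vector initialised to $(1,1)$. A fact triggers a message that zeroes the second coordinate of its atom. A ground rule with body vectors $\mathbf u,\mathbf v$ sends $(u_1v_1,\ u_2v_1+u_1v_2)$ to its head. After $O(N^2)$ layers, the second coordinate is zero exactly for the entailed atoms. ∎
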